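\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TL}{\mathsf{TL}}
\newcommand{\GTL}{\mathsf{GTL}}
\newcommand{\WL}[1]{#1\text{-}\mathsf{WL}}
\newcommand{\vwl}{\mathsf{vwl}}
\newcommand{\gwl}{\mathsf{gwl}}
\newcommand{\crf}{\mathsf{cr}}
\newcommand{\gcr}{\mathsf{gcr}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\td}{\mathsf{td}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\one}{\bm{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
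\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Exact Weisfeiler-Leman Bounds for Individual Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geerts and Reutter showed that a graph neural network (GNN) written in tensor language with $k+1$ indices and summation depth $t$ separates no more than $t$ rounds of the $k$-dimensional Weisfeiler-Leman test ($\WL{k}$). This condition is sufficient but not necessary. We give a necessary and sufficient condition for every individual network, with fixed weights and any number of indices, whose functions are analytic and o-minimal. Sigmoid, tanh, softplus and GELU are examples. We attach to such a network a canonical set of graphs, its support, and show that the support determines all valid bounds on dimension and rounds. Comparable criteria were known for polynomial graph functions. As a consequence, a network of summation depth $q$ that is bounded by $\WL{k}$ is already bounded by $((k+1)^q-1)/k$ rounds on graphs of every size, and is equivalent to a single expression with $k+1$ indices. The number of rounds is optimal for $k=1$. For every $k$, both conclusions fail for ReLU networks. We also determine the exact number of rounds needed to bound invariant graph networks.
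\end{abstract}

\section{Introduction}
Graph neural networks (GNNs) turn graphs and their vertices into vectors by alternating aggregation with pointwise non-linear maps. Their weights do not depend on the input size, so one trained network defines one function on all graphs.

\paragraph{Separation power.}
A network is \emph{bounded} by a graph algorithm if it gives equal outputs on any two inputs that the algorithm cannot tell apart. Since the work of \citet{xu} and \citet{morris}, the algorithms of reference have been color refinement and the Weisfeiler-Leman tests $\WL{k}$. A bound has two parameters, the dimension $k$ and the number $t$ of rounds, and one wants both to be as small as possible.

\paragraph{Tensor languages.}
\citet{gr} obtain such bounds from syntax. They write GNNs in a tensor language $\TL$, and prove that the expressions with $k+1$ indices and summation depth $t$ together have the separation power of $t$ rounds of $\WL{k}$. For a single network this is only an upper bound. They raise the question whether all indices of a given expression are needed, and give a sufficient condition for removing some. The answer can depend on the weights, since terms may cancel. Non-linear functions add a second difficulty: a network may apply a powerful computation only to graphs that a weak test already identifies.

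\paragraph{An exact criterion.}
We answer the question for expressions whose functions are \emph{tame}, that is, real analytic and definable in an o-minimal structure. We replace every vertex of the input by $N$ twins, continue the output analytically in $N$, and expand it at $N=0$. The Taylor coefficients are weighted homomorphism counts. We call the graphs that occur in them the \emph{support} of the expression. Informally, \emph{a tame expression is bounded by $t$ rounds of $\WL{k}$ if and only if the homomorphisms from each graph in its support can be summed with $k+1$ indices and depth $t$} (Theorem~\ref{thm:rounds}).

This yields a converse to the theorem of Geerts and Reutter. In general $\WL{k}$ can need $\Omega(n^{k/2})$ rounds on graphs with $n$ vertices \citep{glns}. Nevertheless, \emph{a tame expression that is bounded by $\WL{k}$ is bounded by a number of rounds that depends only on $k$ and its summation depth, and it can be written with $k+1$ indices} (Theorem~\ref{thm:norounds}). Here the choice of functions matters. For every $k$ we construct a ReLU network that is bounded by $\WL{1}$, but is equivalent to no expression with $k+1$ indices (Theorem~\ref{thm:relu}).

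\paragraph{Related work.}
Homomorphism counts characterize $\WL{k}$ \citep{dvorak,dgr}, also with bounded depth \citep{djr}. \citet{neuen} proved that no count from a graph of treewidth above $k$ is bounded by $\WL{k}$, building on \citet{cfi} and \citet{roberson}. The bounded-depth version is due to \citet{af} and \citet{afss}. These results extend to finite linear combinations of counts \citep{seppelt,lb}, by an interpolation method going back to \citet{cdm}. \citet{dps} treat combinations that vary with the input size. These are the converses closest to ours, and all concern polynomial functions. \citet{zhang} and \citet{zhou} determine the homomorphism counts available to entire refinement procedures, rather than to one network. For first-order Boolean classifiers, a converse for color refinement is known \citep{otto,barcelo}.

Analyticity has been used to show that small networks \emph{reach} the power of color refinement \citep{amir,bravo}. \citet{kb} study outputs as functions of vertex multiplicities in trees, and \citet{diao} develop Taylor series in homomorphism densities for graphon parameters. The new step here is to continue an identity between graphs from integer multiplicities to multiplicity zero. This reduces a non-polynomial network to a sequence of finite sums of weighted counts.

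\section{Background}\label{sec:background}
Fix a non-empty set $\Lambda\subseteq\R^\ell$ of labels. It may be a single point, a set of one-hot vectors, or all of $\R^\ell$. A graph $G=(V_G,E_G,\mathsf{col}_G)$ is finite, simple and non-empty, with $\mathsf{col}_G:V_G\to\Lambda$. For $s\in\{0,1\}$, let $\cG_s$ consist of all pairs $(G,\vv)$ with $\vv\in V_G^s$, for graphs of \emph{all} sizes. For a vertex set $D$, we write $N(D)$ for the set of vertices outside $D$ with a neighbor in $D$. We identify vertex sets with the subgraphs they induce.

The \emph{treedepth} $\td(F)$ is $0$ if $F$ is empty, $1+\min_u\td(F-u)$ if $F$ is connected, and the maximum over the components otherwise. It is minor-monotone, and every path in $F$ has fewer than $2^{\td(F)}$ vertices \citep{sparsity}.

Color refinement starts from $\crf^{(0)}=\mathsf{col}_G$. The color $\crf^{(t+1)}(G,v)$ records $\crf^{(t)}(G,v)$ and the multiset of the colors $\crf^{(t)}$ of the neighbors of $v$. The test $\WL{k}$ colors $k$-tuples. It starts from their atomic types $\mathsf{atp}$ (equalities, edges and labels) and sets
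\[
\mathsf{wl}_k^{(t+1)}(\vv)=\Bigl(\mathsf{wl}_k^{(t)}(\vv),\{\!\{(\mathsf{atp}(\vv u),\mathsf{wl}_k^{(t)}(\vv[u/1]),\dots,\mathsf{wl}_k^{(t)}(\vv[u/k]))\mid u\in V_G\}\!\}\Bigr),
\]
where $\vv[u/i]$ has $u$ in position $i$. The vertex color $\vwl_k^{(t)}(G,v)$ is the color of $(v,\dots,v)$. The graph colors $\gcr^{(t)}$ and $\gwl_k^{(t)}$ are the multisets of all vertex and tuple colors. We write $t=\infty$ for all rounds together.

For a set $\Omega$ of functions $\R^p\to\R$, the expressions of $\TL(\Omega)$ are
\[
\varphi::= a\mid \one_{x=y}\mid\one_{x\neq y}\mid E(x,y)\mid P_i(x)\mid\varphi+\varphi\mid\varphi\cdot\varphi\mid f(\varphi,\dots,\varphi)\mid\textstyle\sum_x\varphi ,
\]
with $a\in\R$ and $f\in\Omega$. Indices range over vertices, $E$ is the adjacency matrix, and $P_i$ is the $i$th coordinate of the label. The fragment $\TL_{k+1}^{(t)}(\Omega)$ allows $k+1$ indices and at most $t$ nested summations. We rename bound indices freely. In particular, $k+1$ indices suffice if every subexpression has at most $k+1$, and every summation at most $k$, free indices. The guarded fragment $\GTL^{(t)}(\Omega)$ is built from constants and labels by pointwise operations in one free index and by summations $\sum_yE(x,y)\cdot\varphi(y)$. An expression is \emph{function-free} if it uses no member of $\Omega$. An expression with $s$ free indices defines a function on $\cG_s$, and two expressions are \emph{equivalent} if these functions coincide.

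For a function or set of functions $\mathcal H$ on $\cG_s$, the relation $\rho_s(\mathcal H)$ consists of the pairs of inputs that $\mathcal H$ does not separate. A function $f$ is \emph{bounded by} a relation $\equiv$ if ${\equiv}\subseteq\rho_s(f)$, and by an algorithm $\mathsf{alg}$ if $\rho_s(\mathsf{alg})\subseteq\rho_s(f)$.

On two given graphs, an expression evaluates its functions at finitely many points. They can thus be replaced by polynomials without changing any value. We refer to this as \emph{interpolation}. It shows that
\[
{\equiv_k^t}:=\rho_s\bigl(\TL_{k+1}^{(t)}(\Omega)\bigr)
\]
does not depend on $\Omega$. Our starting point is the following result.

\begin{theorem}[\citealp{gr}, Theorems 4.1--4.4]\label{thm:gr}
Let $k\ge1$ and $1\le t\le\infty$. On $\cG_1$ we have ${\equiv_k^t}=\rho_1(\vwl_k^{(t)})$ and, for all $\Omega$, $\rho_1(\GTL^{(t)}(\Omega))=\rho_1(\crf^{(t)})$. On $\cG_0$ we have ${\equiv_k^\infty}=\rho_0(\gwl_k^{(\infty)})$ and ${\equiv_1^t}=\rho_0(\gcr^{(t-1)})$.
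\end{theorem}

They state this for each fixed graph size, which implies the form above. Indeed, the unguarded relations all determine the size, and in the guarded case one can pad with isolated vertices.

\section{Expanding GNNs}\label{sec:expand}
We first describe the functions that we allow. An expansion of the ordered real field is \emph{o-minimal} if every subset of $\R$ that is first-order definable with parameters is a finite union of points and intervals.

\begin{definition}
A set $\Omega$ is \emph{tame} if each of its members is real analytic on all of $\R^p$ and $(\R,+,\cdot,<,\Omega)$ is o-minimal. The expressions of $\TL(\Omega)$ are then called tame as well.
\end{definition}

The real field with $\exp$, $\arctan$ and the error function is o-minimal \citep{wilkie96,wilkie99}. So a tame set may contain, all at once, polynomials, $\exp$, sigmoid, tanh, softplus, SiLU, GELU, layer normalization with a positive stabilizing constant, and all multilayer perceptrons (MLPs) built from these. Mean aggregation, attention and degree normalization are treated in Section~\ref{app:norm} of the supplementary material.

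\paragraph{Patterns.}
A \emph{pattern} is an unlabeled simple graph $F$ with a set $R$ of $s$ roots. For $s=0$ it may be empty. We write $|F|$ for its number of non-root vertices. All homomorphisms and isomorphisms respect roots, and the root of $(G,\vv)$ is $\vv$. A \emph{kernel} for $F$ is a function $\kappa:\Lambda^{V_F}\to\R$, and
\[
\hom_{F,\kappa}(G,\vv):=\sum_{h:F\to G}\kappa(\mathsf{col}_G\circ h),
\]
where $h$ ranges over homomorphisms. A kernel is \emph{symmetric} if it is invariant under the automorphisms of $F$. Averaging makes a kernel symmetric without changing $\hom_{F,\kappa}$.

\paragraph{Blow-ups.}
The graph $G^{[N]}$ has vertex set $V_G\times\{1,\dots,N\}$. The vertex $(u,i)$ has the label of $u$, and it is adjacent to $(u',j)$ if and only if $uu'\in E_G$. A root $v$ is identified with $(v,1)$.

\begin{proposition}\label{prop:expand}
Let $\Omega$ be tame and let $\varphi\in\TL(\Omega)$ have $s$ free indices.
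\begin{enumerate}
\item For each $(G,\vv)$ there is a unique analytic function $z\mapsto\varphi(G,\vv;z)$ on $\R$, definable in $(\R,+,\cdot,<,\Omega)$, whose value at every positive integer $N$ is $\varphi(G^{[N]},\vv)$.
\item There are unique symmetric kernels $\kappa_F$, one for each isomorphism type of pattern, such that for all $(G,\vv)$ the $j$th Taylor coefficient of this function at $z=0$ is
\[
\varphi_j(G,\vv)=\sum_{|F|=j}\hom_{F,\kappa_F}(G,\vv).
\]
\end{enumerate}
\end{proposition}

\begin{definition}
The \emph{support} of $\varphi$ is $\supp(\varphi):=\{F\mid\kappa_F\text{ is not identically zero}\}$.
\end{definition}

The support is usually infinite, and the series need not converge at $z=1$. If $\varphi$ has no (dis)equality predicates, then $\varphi(G,\vv;z)$ is obtained by putting a factor $z$ in front of every summation. As a running example, take
\[
\theta_f(x):=\textstyle\sum_y f\bigl(\sum_{y'}E(x,y')\cdot E(y',y)\bigr).
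\]
Its support consists of the graphs $K_{2,j}$ with $f^{(j)}(0)\neq0$, rooted on the side of size two.

\section{Separation Power of Individual Expressions}\label{sec:main}
We now read the best bounds for an expression off its support. All proofs are in Section~\ref{app:main}.

\subsection{Eliminating Patterns}
To count homomorphisms from a pattern one sums over a vertex, splits the remainder into components, and repeats. The next definition records the cost of doing so.

\begin{definition}
A vertex set $U$ of a pattern is \emph{$(k,t)$-eliminable} if it is empty, or if $t\ge1$ and every component $D$ of $U$ satisfies $|N(D)|\le k$ and has a vertex $u$ such that $D\setminus\{u\}$ is $(k,t-1)$-eliminable. The class $\cT_k^t$ consists of the patterns whose set of non-root vertices is $(k,t)$-eliminable, and $\cT_k^\infty:=\bigcup_t\cT_k^t$.
\end{definition}

The class $\cT_k^\infty$ consists of the patterns of treewidth at most $k$. Without roots, $\cT_k^t$ is the class of graphs with a $(k+1)$-pebble forest cover of depth $t$, studied by \citet{afss}.

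\subsection{Main Results}
Put
\[
r(k,q):=1+(k+1)+\dots+(k+1)^{q-1}=\frac{(k+1)^q-1}{k}.
\]

\begin{theorem}\label{thm:norounds}
Let $\varphi(x)$ be a tame expression of summation depth at most $q\ge1$, with any number of indices. For every $k\ge1$ the following are equivalent:
\begin{enumerate}
\item $\varphi$ is bounded by $\vwl_k^{(\infty)}$;
\item every pattern in $\supp(\varphi)$ has treewidth at most $k$;
\item $\varphi$ is bounded by $\vwl_k^{(r(k,q))}$;
\item $\varphi$ is equivalent to an expression in $\TL_{k+1}(\Omega')$, for some set $\Omega'$ of functions.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:gr} gives the implication from (4) to (1). We can also determine the exact number of rounds.

\begin{theorem}\label{thm:rounds}
Let $\varphi(x)$ be tame and let $k,t\ge1$. Then
\[
\rho_1\bigl(\vwl_k^{(t)}\bigr)\subseteq\rho_1(\varphi)\quad\Longleftrightarrow\quad\supp(\varphi)\subseteq\cT_k^t .
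\]
This holds if and only if $\varphi$ is equivalent to an expression in $\TL_{k+1}^{(t)}(\Omega')$, for some $\Omega'$.
\end{theorem}

As in Theorem~\ref{thm:gr}, the set $\Omega'$ is arbitrary, and its members need not be continuous. Once the number of rounds is finite, the equivalent expression comes from a standard injective coding of colors. The substance of the two theorems is the support criterion and the passage to finitely many rounds. Section~\ref{sec:approx} gives a version with MLPs in place of $\Omega'$.

\paragraph{Guarded expressions.}
Let $\cR^t$ be the class of rooted trees of height at most $t$.

\begin{theorem}\label{thm:guarded}
For $1\le t\le\infty$, a tame expression $\varphi(x)$ is bounded by $\crf^{(t)}$ if and only if $\supp(\varphi)\subseteq\cR^t$. If $\varphi$ has summation depth at most $q\ge1$ and is bounded by $\crf^{(\infty)}$, then it is bounded by $\crf^{(2^q-1)}$ and is equivalent to an expression in $\GTL^{(2^q-1)}(\Omega')$, for some $\Omega'$.
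\end{theorem}

In the running example, let $f(a)=\sigma(a)-c\,\sigma(-a)$, where $\sigma$ is softplus. If $c=1$, then $f(a)=a$ and two rounds of color refinement bound $\theta_f$. If $c\neq1$, then $f''(0)\neq0$, the support contains a $4$-cycle, and no number of rounds of $\WL{1}$ bounds $\theta_f$. The two networks differ in a single weight.

\paragraph{Graph embeddings.}
The same criterion applies to expressions without free indices.

\begin{theorem}\label{thm:graph}
Let $\varphi$ be tame, with no free index and summation depth at most $q\ge1$. For $k\ge1$ and $1\le t\le\infty$, it is bounded by $\equiv_k^t$ if and only if $\supp(\varphi)\subseteq\cT_k^t$. It is bounded by $\gwl_k^{(\infty)}$ if and only if it is equivalent to an expression in $\TL_{k+1}^{(r(k,q))}(\Omega')$, for some $\Omega'$.
\end{theorem}

\paragraph{Optimality of the number of rounds.}
The value $r(1,q)=2^q-1$ cannot be lowered. A path with $2^q-1$ edges, rooted at an end, lies in $\cT_2^q$ by repeated bisection. Hence the number of walks of that length from $x$ is a function-free expression of summation depth $q$. Its support is this path, which lies in $\cT_1^t$ only for $t\ge2^q-1$. We do not claim that $r(k,q)$ is optimal for $k\ge2$.

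\paragraph{The role of the functions.}
If an expression has no functions, then none are needed to rewrite it. For graph embeddings with discrete labels, the next statement already follows from the converses cited in the introduction.

\begin{proposition}\label{prop:poly}
A function-free expression that is bounded by $\equiv_k^t$ is equivalent to a function-free expression in $\TL_{k+1}^{(t)}$.
\end{proposition}

Theorem~\ref{thm:gr} is insensitive to $\Omega$, but its converse is not.

\begin{theorem}\label{thm:relu}
Let $\mathbb Z\subseteq\Lambda\subseteq\R$, $s\in\{0,1\}$ and $k\ge1$. Some expression in $\TL_{k+2}(\relu)$ with $s$ free indices is bounded by $\equiv_1^\infty$, but not by $\equiv_k^t$ for any finite $t$. It is therefore equivalent to no expression in $\TL_{k+1}(\Omega')$, for any $\Omega'$. If $\Lambda=\mathbb Z$, the same holds with $\relu$ replaced by a suitable real analytic function.
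\end{theorem}

Since $\relu$ is definable in the real field, neither analyticity nor o-minimality can be dropped from Theorem~\ref{thm:norounds}.

\section{Consequences for GNNs}\label{sec:cons}
We draw three conclusions. Details are in Section~\ref{app:cons}.

\medskip\noindent
\textbf{\textit{1. For a trained GNN with tame activations, the least valid dimension is the largest treewidth in its support.}}

Here dimensions start at $1$. This applies to all sum-aggregation networks that \citet{gr} write in tensor language, such as graph isomorphism networks, folklore GNNs and invariant graph networks. The weights are arbitrary and need not be generic. Section~\ref{app:norm} adds graph convolutional networks, mean readouts and softmax attention, provided that no (dis)equality predicates are used.

\medskip\noindent
\textbf{\textit{2. For a whole architecture, the converse also holds with ReLU.}}

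By an \emph{architecture} we mean a set of expressions with uninterpreted function symbols. Its networks are obtained by substituting ReLU MLPs of any size. Its support is the union of the supports of the expressions obtained by substituting polynomials.

\begin{corollary}\label{cor:arch}
All networks of an architecture are bounded by $\equiv_k^t$ if and only if its support is contained in $\cT_k^t$. If they have summation depth at most $q\ge1$ and are all bounded by $\equiv_k^\infty$, then they are all bounded by $\equiv_k^{r(k,q)}$.
\end{corollary}

\noindent
\textbf{\textit{3. Invariant graph networks of order $k+1$ with $L$ layers require exactly $kL+1$ rounds.}}

Such a network \citep{maron} starts from the atomic types of $(k+1)$-tuples and applies $L$ equivariant affine layers. We allow pointwise MLPs before, between and after these layers. The embedding of a vertex $v$ is the entry at $(v,\dots,v)$.

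\begin{theorem}\label{thm:ign}
Let $k,L\ge1$. These vertex embeddings are all bounded by $\vwl_k^{(kL+1)}$. For no $k'$ are they all bounded by $\vwl_{k'}^{(kL)}$.
\end{theorem}

Theorem 5.1 of \citet{gr} states $kL$ rounds, while their Lemma E.1, on which it rests, gives $(k+1)L$. For vertex embeddings the additional round is necessary. Already for $k=L=1$, one linear layer tells every vertex the total number of edges.

\section{Function Approximation}\label{sec:approx}
Fix a graph size and a compact set of labels. By \citet[Section 6.1]{gr}, every continuous function bounded by $\vwl_k^{(t)}$ is then a uniform limit of expressions in $\TL_{k+1}^{(t)}(\mathrm{MLPs})$. For a function that is only known to be bounded by $\vwl_k^{(\infty)}$, the depth obtained in this way depends on the graph size. Theorem~\ref{thm:norounds} removes that dependence for tame networks.

\begin{corollary}
Let $\varphi(x)$ be tame, of summation depth at most $q\ge1$, and bounded by $\vwl_k^{(\infty)}$. For every $n$, every compact $K\subseteq\Lambda$ and every $\varepsilon>0$, some expression in $\TL_{k+1}^{(r(k,q))}(\mathrm{MLPs})$ is within $\varepsilon$ of $\varphi$ on all graphs with $n$ vertices and labels in $K$.
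\end{corollary}

\section{Conclusion}
For tame networks, the bounds obtained from tensor language have a converse, and the support identifies the best dimension and number of rounds. For individual ReLU networks the converse fails. Our criterion refers to an infinite set of patterns. We leave open whether it can be decided for, say, sigmoid networks with rational weights.

\begin{thebibliography}{99}\small
\bibitem[Adler and Fluck(2024)]{af} I.~Adler and E.~Fluck. Monotonicity of the cops and robber game for bounded depth treewidth. \emph{MFCS}, 2024. arXiv:2402.09139.
\bibitem[Adler et~al.(2025)]{afss} I.~Adler, E.~Fluck, T.~Seppelt, and G.~L. Spitzer. Going deep and going wide: Counting logic and homomorphism indistinguishability over graphs of bounded treedepth and treewidth. arXiv:2505.01193, 2025.
\bibitem[Amir et~al.(2023)]{amir} T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.
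\bibitem[Barcel\'o et~al.(2020)]{barcelo} P.~Barcel\'o, E.~Kostylev, M.~Monet, J.~P\'erez, J.~Reutter, and J.-P. Silva. The logical expressiveness of graph neural networks. \emph{ICLR}, 2020.
\bibitem[Bellenbaum and Diestel(2002)]{bd} P.~Bellenbaum and R.~Diestel. Two short proofs concerning tree-decompositions. \emph{Combin. Probab. Comput.}, 11, 2002.
\bibitem[Bravo et~al.(2024)]{bravo} C.~Bravo, A.~Kozachinskiy, and C.~Rojas. On dimensionality of feature vectors in MPNNs. \emph{ICML}, 2024. arXiv:2402.03966.
\bibitem[Cai et~al.(1992)]{cfi} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
\bibitem[Curticapean et~al.(2017)]{cdm} R.~Curticapean, H.~Dell, and D.~Marx. Homomorphisms are a good basis for counting small subgraphs. \emph{STOC}, 2017.
\bibitem[Dawar et~al.(2021)]{djr} A.~Dawar, T.~Jakl, and L.~Reggio. Lov\'asz-type theorems and game comonads. \emph{LICS}, 2021.
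\bibitem[Dawar et~al.(2026)]{dps} A.~Dawar, B.~Pago, and T.~Seppelt. Symmetric algebraic circuits and homomorphism polynomials. \emph{ITCS}, 2026. arXiv:2502.06740.
\bibitem[Dell et~al.(2018)]{dgr} H.~Dell, M.~Grohe, and G.~Rattan. Lov\'asz meets Weisfeiler and Leman. \emph{ICALP}, 2018.
\bibitem[Diao et~al.(2015)]{diao} P.~Diao, D.~Guillot, A.~Khare, and B.~Rajaratnam. Differential calculus on graphon space. \emph{J. Combin. Theory Ser. A}, 133, 2015.
\bibitem[Dvo\v{r}\'ak(2010)]{dvorak} Z.~Dvo\v{r}\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory}, 64, 2010.
\bibitem[Geerts and Reutter(2022)]{gr} F.~Geerts and J.~L. Reutter. Expressiveness and approximation properties of graph neural networks. \emph{ICLR}, 2022. arXiv:2204.04661.
\bibitem[Grohe et~al.(2023)]{glns} M.~Grohe, M.~Lichter, D.~Neuen, and P.~Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. \emph{FOCS}, 2023. arXiv:2308.11970.
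\bibitem[Khalife and Basu(2023)]{kb} S.~Khalife and A.~Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.
\bibitem[Lanzinger and Barcel\'o(2024)]{lb} M.~Lanzinger and P.~Barcel\'o. On the power of the Weisfeiler-Leman test for graph motif parameters. \emph{ICLR}, 2024.
\bibitem[Maron et~al.(2019)]{maron} H.~Maron, H.~Ben-Hamu, N.~Shamir, and Y.~Lipman. Invariant and equivariant graph networks. \emph{ICLR}, 2019.
\bibitem[Morris et~al.(2019)]{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~Hamilton, J.~Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. \emph{AAAI}, 2019.
\bibitem[Ne\v{s}et\v{r}il and Ossona de Mendez(2012)]{sparsity} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.
\bibitem[Neuen(2024)]{neuen} D.~Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. \emph{STACS}, 2024. arXiv:2304.07011.
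\bibitem[Otto(2019)]{otto} M.~Otto. Graded modal logic and counting bisimulation. arXiv:1910.00039, 2019.
\bibitem[Roberson(2022)]{roberson} D.~E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
\bibitem[Seppelt(2024)]{seppelt} T.~Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. \emph{Inform. and Comput.}, 301, 2024.
\bibitem[Wilkie(1996)]{wilkie96} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.
\bibitem[Wilkie(1999)]{wilkie99} A.~J. Wilkie. A theorem of the complement and some new o-minimal structures. \emph{Selecta Math.}, 5, 1999.
\bibitem[Xu et~al.(2019)]{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
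\bibitem[Zhang et~al.(2024)]{zhang} B.~Zhang, J.~Gai, Y.~Du, Q.~Ye, D.~He, and L.~Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. \emph{ICLR}, 2024.
\bibitem[Zhou and Zhang(2024)]{zhou} J.~Zhou and M.~Zhang. Fine-grained expressive power of Weisfeiler-Leman: A homomorphism counting perspective. arXiv:2410.03517, 2024.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Details of Section~\ref{sec:expand}}\label{app:expand}
We use o-minimality only through the following fact.

\begin{lemma}\label{lem:zeros}
An analytic function on an open interval that is definable in an o-minimal structure and has infinitely many zeros is identically zero.
\end{lemma}
\begin{proof}
Its zero set is definable and infinite, so it contains an interval. Now apply the identity theorem.
\end{proof}

\subsection{Isolating a Pattern}
A \emph{graph over} a pattern $F$ is a pattern $C$ with a homomorphism $\pi:C\to F$. For a homomorphism $h:F'\to F$, let $L_C(h)$ be the number of its \emph{lifts}, that is, of homomorphisms $g:F'\to C$ with $\pi\circ g=h$.

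Let $J$ be a subgraph of $F$ containing $R$, and let $\lambda:V_F\to\Lambda$. The rooted graph $C[J,\lambda]$ consists of the vertices and edges that $\pi$ maps into $J$, labeled by $\lambda\circ\pi$. For $s=0$ it may be empty, and $\hom_{F',\kappa}$ is then still defined by its formula. Sorting homomorphisms by their projections gives
\begin{equation}\label{eq:lifts}
\hom_{F',\kappa}(C[J,\lambda])=\sum_{h:F'\to J}\kappa(\lambda\circ h)\,L_C(h).
\end{equation}

\begin{lemma}\label{lem:isolate}
Let $\psi=\sum_{F'\in\mathcal S}\hom_{F',\kappa_{F'}}$, where $\mathcal S$ is a finite set of pairwise non-isomorphic patterns and the kernels are symmetric. Let $F\in\mathcal S$ have the largest total number of vertices and edges. There are integers $\mu_J$, depending only on $F$, such that for all graphs $C$ over $F$ and all $\lambda$,
\[
\sum_J\mu_J\,\psi(C[J,\lambda])=|\mathrm{Aut}(F)|\,\kappa_F(\lambda)\,L_C(\mathrm{id}_F).
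\]
\end{lemma}
\begin{proof}
Let $\Theta(J)$ be the sum of $\kappa_{F'}(\lambda\circ h)L_C(h)$ over all $F'\in\mathcal S$ and all $h:F'\to F$ whose image, in vertices and edges, is exactly $J$. By~\eqref{eq:lifts}, $\psi(C[J,\lambda])=\sum_{J'\subseteq J}\Theta(J')$. M\"obius inversion gives integers $\mu_J$ with $\Theta(F)=\sum_J\mu_J\psi(C[J,\lambda])$. By the choice of $F$, a homomorphism with image $F$ is an isomorphism, so $F'=F$ and $h\in\mathrm{Aut}(F)$. Each such $h$ contributes $\kappa_F(\lambda)L_C(\mathrm{id}_F)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expand}}\label{app:series}
\emph{Continuation.} Let $X$ be a finite set of indices that contains the free indices of $\varphi$. Rename the bound indices so that they are distinct and lie outside $X$. By induction on the size of $\varphi$ we define an expression $\varphi^X$ with a real parameter $z$ and without (dis)equality predicates.

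The predicate $\one_{x=y}$ becomes $1$ if $x$ and $y$ are the same index and $0$ otherwise, and $\one_{x\ne y}$ becomes the complementary constant. Other atoms are unchanged, and the translation commutes with pointwise operations. Finally,
\begin{equation}\label{eq:twins}
\Bigl(\sum_y\psi\Bigr)^X:=z\sum_y\psi^{X\cup\{y\}}+\sum_{x\in X}\Bigl(\bigl(\psi[y\mapsto x]\bigr)^X-\bigl(\psi^{X\cup\{y\}}\bigr)[y\mapsto x]\Bigr).
\end{equation}
The last sum is a finite sum of expressions, and $[y\mapsto x]$ substitutes $x$ for $y$.

Let $\tilde\nu$ be an \emph{injective} valuation of $X$ in $G^{[N]}$, and let $\nu$ be its projection to $G$. We claim that the value of $\varphi$ under $\tilde\nu$ is the value of $\varphi^X$ under $\nu$ at $z=N$. Only summations need an argument. The vertices in $\tilde\nu(X)$ contribute $\sum_{x\in X}(\psi[y\mapsto x])^X$. Each $u\in V_G$ has $N-|\nu^{-1}(u)|$ further copies, and by induction each of them contributes the value of $\psi^{X\cup\{y\}}$ at $y=u$. These contributions add up to~\eqref{eq:twins}.

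Now let $X$ be the set of free indices, and define $\varphi(G,\vv;z)$ as the value of $\varphi^X$. Since $s\le1$, every valuation of $X$ is injective. For fixed $G$ this is a finite composition of arithmetic operations and members of $\Omega$. It is thus analytic and definable. Uniqueness follows from Lemma~\ref{lem:zeros}.

\emph{Coefficients.} In $\varphi^X$ every summation over vertices carries a factor $z$, and $z$ occurs nowhere else. Let $\xi(\vx)$ be any expression of this form. We show by induction that its $j$th Taylor coefficient can be written as
\begin{equation}\label{eq:coeff}
\textstyle\sum_{y_1}\cdots\sum_{y_j}g,
\end{equation}
where $g$ is a function, independent of the graph, of the atoms $E$ and $P_i$ on $\vx,y_1,\dots,y_j$. This is clear for atoms and constants. The $j$th coefficient of $z\sum_y\xi$ is $0$ for $j=0$, and otherwise is the sum over $y$ of the $(j-1)$th coefficient of $\xi$.

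Consider $f(\xi_1,\dots,\xi_p)$ with $f$ analytic, which includes addition and multiplication. By composition of power series, its $j$th coefficient is a finite linear combination of products of the following kind. One factor is a partial derivative of $f$ at the zeroth coefficients of the $\xi_i$. The other factors are coefficients of the $\xi_i$ whose orders are positive and add up to $j$. After the summation indices are renamed apart, each product has the form~\eqref{eq:coeff}. So does the linear combination.

The edge atoms are Boolean and symmetric, and $E(y,y)=0$. So $g$ is a multilinear polynomial in the edge atoms on unordered pairs of distinct indices, with coefficients that are functions of the labels. For $\xi=\varphi^X$, each monomial is a pattern with $j$ non-root vertices, and its coefficient is a kernel. Collecting isomorphic patterns and symmetrizing gives the stated form.

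\emph{Uniqueness of the kernels.} The difference of two representations of $\varphi_j$ is a sum $\psi$ as in Lemma~\ref{lem:isolate} that vanishes on all graphs. For $s=0$ this includes the empty graph, as all its patterns have exactly $j$ vertices. Discard the zero kernels. If any pattern remains, the lemma with $C=F$ gives $\kappa_F=0$, a contradiction.\qed

\section{Details of Section~\ref{sec:main}}\label{app:main}
We first relate patterns to tensor language. We then construct, for each pattern outside $\cT_k^t$, two graphs that this pattern separates and $\cT_k^t$ does not. These graphs are applied to each Taylor coefficient in Section~\ref{app:proofs}.

\subsection{Patterns and Tensor Language}
A \emph{decomposition} of a pattern is a tree decomposition $\beta$ on a rooted tree whose root bag is $R$. Thus every vertex and edge lies in a bag, and the nodes whose bags contain a vertex $u$ form a subtree. Its highest node is denoted by $\tp(u)$. The parent of a node $p$ is $p^-$, and every node counts as its own ancestor. A \emph{$(k,t)$-decomposition} has height at most $t$ and satisfies
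\begin{equation}\label{eq:bags}
|\beta(p)|\le k+1\quad\text{and}\quad|\beta(p)\setminus\beta(p^-)|\le1
\end{equation}
at all non-root nodes. Condition~\eqref{eq:bags} is preserved when all bags are replaced by their images under one partial map.

\begin{lemma}\label{lem:decomp}
Given a decomposition of $F$, eliminate $V_F\setminus R$ by always removing from a component $D$ a vertex $u$ with $\tp(u)$ closest to the root. Then $\tp(u)$ is an ancestor of $\tp(u')$ for all $u'\in D$, and $N(D)\cup\{u\}\subseteq\beta(\tp(u))$. Consequently, $F\in\cT_k^t$ if and only if $F$ has a $(k,t)$-decomposition, and $F\in\cT_k^\infty$ if and only if $F$ has treewidth at most $k$.
\end{lemma}
\begin{proof}
As $D$ is connected, the nodes whose bags meet $D$ form a subtree, and its highest node is $\tp(u)$. A vertex of $N(D)$ is a root or was removed earlier from a superset of $D$. It therefore occurs at an ancestor of $\tp(u)$. It also shares a bag with a vertex of $D$, so it occurs at $\tp(u)$.

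Bags of size at most $k+1$ thus give $|N(D)|\le k$. Under~\eqref{eq:bags}, distinct non-root vertices have distinct non-root top nodes, so the elimination ends within $t$ steps. Conversely, an elimination gives a decomposition with one node for each component $D$ that arises, with bag $N(D)\cup\{u\}$. For the last claim, note that a root bag $R$ can be attached to any tree decomposition, since $|R|\le1$.
\end{proof}

For a class $\cF$ of patterns, let $\equiv_\cF$ relate two inputs if they agree on $\hom_{F,\kappa}$ for all $F\in\cF$ and all kernels $\kappa$. By interpolation, monomial kernels suffice. The next lemma is a rooted and labeled form of the results of \citet{dvorak} and \citet{djr}.

\begin{lemma}\label{lem:hom}
The function-free expressions in $\TL_{k+1}^{(t)}$ define exactly the finite sums of functions $\hom_{F,\kappa}$ with $F\in\cT_k^t$ and $\kappa$ polynomial. The same holds for $\GTL^{(t)}$ and $\cR^t$. Hence ${\equiv_k^t}={\equiv_{\cT_k^t}}$ and $\rho_1(\crf^{(t)})={\equiv_{\cR^t}}$ for $1\le t\le\infty$.
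\end{lemma}
\begin{proof}
Replace $\one_{x\ne y}$ by $1-\one_{x=y}$ and multiply out. This gives a linear combination of terms built from atoms by products and summations. In each term, rename the bound indices apart. Take a root node whose bag is the set of free indices. Below it, following the nesting, take a node for each summation $\sum_y\psi$, whose bag consists of $y$ and the free indices of $\psi$. This is a $(k,t)$-decomposition of the set of indices in which every atom lies in a bag.

Identify indices joined by an equality atom. They share a bag, so we still have a $(k,t)$-decomposition. If an atom $E(y,y)$ arises, the term is zero. Otherwise the edge atoms form a pattern in $\cT_k^t$, and the label atoms form a monomial kernel.

Conversely, let $F\in\cT_k^t$ and let $\kappa=\prod_um_u$, where $m_u$ is a monomial in the label of $u$. For a component $D$ from which $u$ is removed, put
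\[
\chi_D:=\sum_{x_u}\Bigl(m_u(x_u)\prod_{u'\in N(D),\ uu'\in E_F}E(x_u,x_{u'})\prod_{D'}\chi_{D'}\Bigr),
\]
where $D'$ ranges over the components of $D\setminus\{u\}$. The free indices of $\chi_D$ correspond to $N(D)$. The product of the root monomial and of the $\chi_D$, over the components $D$ of $V_F\setminus R$, equals $\hom_{F,\kappa}$ and lies in $\TL_{k+1}^{(t)}$.

In the guarded fragment, products glue trees at their roots and a guarded summation attaches a new root. These operations generate $\cR^t$. The last assertion now follows with Theorem~\ref{thm:gr}.
\end{proof}

For $s=1$, \emph{the connected members of $\cT_1^t$ are exactly the trees in $\cR^t$.} Indeed, suppose that $N(D)=\{u'\}$ and that $u$ is removed from $D$. Each component of $D\setminus\{u\}$ is adjacent to $u$, and hence not to $u'$. So $u$ is the only neighbor of $u'$ in $D$, and induction applies. Conversely, a tree can be eliminated from the root downwards.

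\subsection{Repairing Decompositions}
For $s=0$, the next lemma amounts to the monotonicity theorem of \citet{af}. We need it with a root. Our proof contracts Menger paths, in the manner of \citet{bd}.

\begin{lemma}\label{lem:repair}
Let $F$ be a pattern and $T$ a finite rooted tree of height at most $t$. Suppose that each node $p$ has sets $\beta(p)\subseteq V_F$ and $O_p\subseteq V_F\setminus R$ with the following properties.
\begin{enumerate}
\item[(a)] At the root, $\beta(p)=R$ and $O_p=V_F\setminus R$.
\item[(b)] At every other node, \eqref{eq:bags} holds, and $S_p:=\beta(p)\cap\beta(p^-)$ satisfies $S_p\cap O_p=\emptyset$ and $N(O_p)\subseteq S_p$.
\item[(c)] Every vertex of $O_p\setminus\beta(p)$ lies in $O_{p'}$ for some child $p'$ of $p$.
\end{enumerate}
Then $F\in\cT_k^t$.
\end{lemma}
\begin{proof}
We process the nodes from the top down. An unprocessed child of a processed node is \emph{pending}. We maintain a decomposition $\gamma$ of $F$, on the processed and pending nodes, such that
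\begin{enumerate}
\item[(i)] $\gamma$ satisfies~\eqref{eq:bags} at all processed non-root nodes, and
\item[(ii)] $\gamma(p)\setminus\gamma(p^-)\subseteq O_p$ for every pending node $p$.
\end{enumerate}

Given $D\subseteq O_p$ and a set $Y\supseteq N(D)$ disjoint from $D$, we \emph{distribute $(D,Y)$ at $p$} as follows. Put $\gamma(p):=Y\cup(D\cap\beta(p))$. By (c), each component of $D\setminus\beta(p)$ meets $O_{p'}$ for some child $p'$. The component avoids $S_{p'}$, so by (b) it lies within $O_{p'}$. Assign it to one such child. The bag of a child consists of $\gamma(p)$ and the components assigned to it. The new bags cover $D$ and all edges meeting $D$, and the children satisfy (ii). We process the root by distributing $(V_F\setminus R,R)$.

Now let $p$ be pending. Put
\[
K:=\gamma(p)\setminus\gamma(p^-),\qquad A:=K\cup N(K),\qquad B:=V_F\setminus O_p .
\]
The vertices of $K$ occur only in the leaf $p$. So $N(K)\subseteq\gamma(p^-)$, and deleting $p$ leaves a decomposition of $F-K$. By (ii) and (b) we have $A\subseteq O_p\cup S_p$, and $S_p$ meets every path from $A$ to $B$.

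Let $Y$ be a smallest vertex set meeting all these paths. Then $|Y|\le|S_p|$. By Menger's theorem there are $|Y|$ disjoint paths from $A$ to $B$, possibly of length zero, each meeting $A$ only in its first vertex. Each contains exactly one vertex $y\in Y$; let $\Pi_y$ be its initial segment up to $y$. No path starts in $K$, because $K\cap B=\emptyset$ and all neighbors of $K$ lie in $A$. Thus the paths avoid $K$ and start in $\gamma(p^-)$.

Let $D$ be the set of vertices reachable from $A\setminus Y$ in $F-Y$. Then
\[
K\subseteq D\subseteq O_p,\qquad N(D)\subseteq Y,\qquad \Pi_y\setminus\{y\}\subseteq D .
\]
In the decomposition of $F-K$, contract each $\Pi_y$ into $y$ and delete the other vertices of $D$. As the paths are connected and disjoint, the result is a tree decomposition of $F-D$, and $Y$ is contained in the new bag of $p^-$. The root bag is unchanged since $D\cap R=\emptyset$. The new bags are images of the old ones under a partial map, so (i) is preserved. A vertex that now occurs only in another pending leaf is not in $Y$. Its occurrences have therefore not changed, and (ii) is preserved.

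Finally, reattach $p$ and distribute $(D,Y)$ at $p$. This gives a decomposition of $F$. Since $D\cap S_p=\emptyset$,
\[
|\gamma(p)\setminus\gamma(p^-)|\le|\beta(p)\setminus S_p|\le1,\qquad|\gamma(p)|\le|S_p|+|\beta(p)\setminus S_p|\le k+1 .
\]
So (i) holds at $p$. When no node is pending, $\gamma$ is a $(k,t)$-decomposition.
\end{proof}

\subsection{Graphs That Only Hard Patterns Separate}
We use the parity construction of \citet{cfi}, and count lifts by linear algebra as in \citet{roberson}. The root is given no parity constraint.

\begin{lemma}\label{lem:cfi}
Let $\cF$ be $\cT_k^t$ or, for $s=1$, $\cR^t$, where $1\le t\le\infty$. For each pattern $F\notin\cF$ there are graphs $C_0,C_1$ over $F$ such that $L_{C_0}(\mathrm{id}_F)>0=L_{C_1}(\mathrm{id}_F)$, and $L_{C_0}(h)=L_{C_1}(h)$ for all $F'\in\cF$ and $h:F'\to F$.
\end{lemma}
\begin{proof}
First let $\cF=\cT_k^t$. Choose a component $Q$ of $V_F\setminus R$ with $F[Q\cup R]\notin\cT_k^t$, and a vertex $u_0\in Q$. Let $I(u)$ be the set of edges at $u$. The vertices of $C_b$ are the pairs $(u,\alpha)$ with $\alpha\in\mathbb F_2^{I(u)}$, subject to
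\[
\textstyle\sum_{e\in I(u)}\alpha_e=b\cdot\one_{u=u_0}\qquad\text{if }u\notin R .
\]
Two pairs $(u,\alpha)$ and $(u',\alpha')$ are adjacent if $e=uu'$ is an edge and $\alpha_e=\alpha'_e$. If $F$ has a root $u$, then the root of $C_b$ is $(u,0)$. The map $\pi$ is the first projection.

The lifts of $h:F'\to F$ are the solutions of a linear system over $\mathbb F_2$ with unknowns $\alpha_{a,e}$, for $a\in V_{F'}$ and $e\in I(h(a))$. There is a \emph{vertex equation} $\sum_e\alpha_{a,e}=b\cdot\one_{h(a)=u_0}$ for each $a$ with $h(a)\notin R$. There is an \emph{edge equation} $\alpha_{a,e}+\alpha_{a',e}=0$ for each edge $aa'$ with image $e$. Finally, the unknowns at the root of $F'$ are set to zero.

For $h=\mathrm{id}_F$ and $b=0$, the zero vector is a solution. For $b=1$ there is none. Indeed, in the sum of the vertex equations over $Q$, the edges within $Q$ cancel and the edges to the root contribute zero, whereas the right side is $1$.

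Suppose now that $L_{C_0}(h)\neq L_{C_1}(h)$ and that $F'$ has a $(k,t)$-decomposition $\beta'$. The two systems have the same matrix, and the first is homogeneous. So the second is inconsistent, and some set of its equations adds up to $0=1$. Let $M$ and $M_E$ be the vertices and edges whose equations are in this set. Then $|M\cap h^{-1}(u_0)|$ is odd. Moreover, for every non-root vertex $a$ of $F'$ and every $e\in I(h(a))$,
\begin{equation}\label{eq:parity}
|\{aa'\in M_E\mid h(aa')=e\}|\equiv\one_{a\in M}\pmod 2 .
\end{equation}

For a node $p$, let $W_p$ be the set of non-root vertices of $F'$ whose top node is $p$ or lies below $p$. Put $\beta(p):=h(\beta'(p))$. Put $S_p:=\beta(p)\cap\beta(p^-)$, with $S_p:=R$ at the root. Then $h(N(W_p))\subseteq S_p$. Define
\[
\epsilon_p(u):=|M\cap W_p\cap h^{-1}(u)|\bmod2,\qquad O_p:=\{u\notin S_p\mid\epsilon_p(u)=1\}.
\]
No vertex of $M$ maps to $R$, so $O_p\cap R=\emptyset$.

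Let $uu'$ be an edge with both ends outside $S_p$. An edge of $F'$ over $uu'$ has either both ends in $W_p$ or neither. Count the edges of $M_E$ over $uu'$ inside $W_p$ from each end. By~\eqref{eq:parity} we get $\epsilon_p(u)=\epsilon_p(u')$. Hence $N(O_p)\subseteq S_p$. At the root, $u_0\in O_p$ and therefore $Q\subseteq O_p$.

The set $W_p\setminus\beta'(p)$ is the disjoint union of the sets $W_{p'}$ over the children $p'$ of $p$. So if $u\in O_p\setminus\beta(p)$, then $\epsilon_{p'}(u)=1$ for some child $p'$. As $S_{p'}\subseteq\beta(p)$, we have $u\in O_{p'}$. After intersecting all sets with $Q\cup R$, the hypotheses of Lemma~\ref{lem:repair} hold for $F[Q\cup R]$. This contradicts the choice of $Q$.

Now let $\cF=\cR^t$. If $F$ is connected, then $F\notin\cT_1^t$, and the first case applies because $\cR^t\subseteq\cT_1^t$. Otherwise let $C_0:=F$, and let $C_1$ be the component of the root. A homomorphism from a rooted tree has exactly one lift to each, and $\mathrm{id}_F$ lifts only to $C_0$.
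\end{proof}

\subsection{Proof of Theorems~\ref{thm:norounds}--\ref{thm:graph} and Proposition~\ref{prop:poly}}\label{app:proofs}

\begin{proposition}\label{prop:criterion}
Let $\cF$ be as in Lemma~\ref{lem:cfi}. A tame expression $\varphi$ is bounded by $\equiv_\cF$ if and only if $\supp(\varphi)\subseteq\cF$.
\end{proposition}
\begin{proof}
For inputs $(G,\vv)\equiv_\cF(H,\vv')$, put
\[
\Delta(z):=\varphi(G,\vv;z)-\varphi(H,\vv';z).
\]
If $\supp(\varphi)\subseteq\cF$, then all Taylor coefficients of $\Delta$ at $0$ vanish. Since $\Delta$ is analytic on $\R$, we get $\Delta(1)=0$. So $\varphi$ is bounded by $\equiv_\cF$.

Conversely, suppose that $\varphi$ is bounded by $\equiv_\cF$. We have
\[
\hom_{F,\kappa}(G^{[N]},\vv)=N^{|F|}\hom_{F,\kappa}(G,\vv),
\]
so blow-ups of equivalent inputs are equivalent. Hence $\Delta(N)=0$ for all positive integers $N$, and $\Delta=0$ by Lemma~\ref{lem:zeros}. It follows that every coefficient $\varphi_j$ is bounded by $\equiv_\cF$. Then so is
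\[
\psi:=\sum_{F'\in\mathcal S}\hom_{F',\kappa_{F'}},\qquad\text{where }\mathcal S:=\{F'\in\supp(\varphi)\setminus\cF\mid|F'|=j\}.
\]

Suppose that $\mathcal S\ne\emptyset$. Choose $F\in\mathcal S$ with the most edges, a labeling $\lambda$ with $\kappa_F(\lambda)\neq0$, and $C_0,C_1$ as in Lemma~\ref{lem:cfi}. By~\eqref{eq:lifts}, $C_0[J,\lambda]\equiv_\cF C_1[J,\lambda]$ for all $J$. For $s=0$ these two graphs have the same size, so if one is empty then both are. In all cases $\psi$ agrees on them. Lemma~\ref{lem:isolate} now gives $L_{C_0}(\mathrm{id}_F)=L_{C_1}(\mathrm{id}_F)$, a contradiction. As $j$ was arbitrary, $\supp(\varphi)\subseteq\cF$.
\end{proof}

\begin{lemma}\label{lem:depth}
If $F\in\cT_k^\infty$ and $\td(F-R)\le q$, then $F\in\cT_k^{r(k,q)}$.
\end{lemma}
\begin{proof}
Take an elimination witnessing $F\in\cT_k^\infty$. Let $D_1\supset\dots\supset D_m$ be a chain of components in it, where $u_i$ is removed from $D_i$ and $D_{i+1}$ is a component of $D_i\setminus\{u_i\}$. It suffices to show $m\le r(k,q)$.

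With $D_{m+1}:=\emptyset$, the sets $B_i:=D_i\setminus D_{i+1}$ are disjoint and connected. For $i<m$, the vertex $u_i\in B_i$ has a neighbor in $D_{i+1}$, and hence in some $B_j$ with $j>i$. Make one such $j$ the parent of $i$. Then $u_i\in N(D_j)$, so each $j$ has at most $k$ children. We obtain a tree with $m$ vertices and maximum degree at most $k+1$. It is a minor of $F-R$, so its treedepth is at most $q$.

Deleting a vertex from a tree of maximum degree at most $k+1$ leaves at most $k+1$ components. Since $r(k,q)=1+(k+1)\,r(k,q-1)$, induction on $q$ shows that such a tree of treedepth at most $q$ has at most $r(k,q)$ vertices.
\end{proof}

The last ingredient is the usual injective coding of multisets by sums; see, e.g., \citet{xu} for countable label sets.

\begin{lemma}\label{lem:code}
Let $1\le t<\infty$. Every real function on $\cG_s$ bounded by $\equiv_k^t$ is defined by one expression in $\TL_{k+1}^{(t)}(\Omega')$, for some $\Omega'$. The same holds for $\crf^{(t)}$ and $\GTL^{(t)}(\Omega')$.
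\end{lemma}
\begin{proof}
Let $g$ map $\bigcup_p\R^p$ injectively to a set of reals that is linearly independent over $\mathbb Q$. A finite sum of values of $g$ determines the multiset of arguments. Put $c_0(\vx):=g(\mathsf{atp}(\vx))$ and
\[
c_{i+1}(\vx):=g\Bigl(c_i(\vx),\textstyle\sum_yg\bigl(\mathsf{atp}(\vx y),c_i(\vx[y/1]),\dots,c_i(\vx[y/k])\bigr)\Bigr).
\]
Then $c_t(x,\dots,x)$ lies in $\TL_{k+1}^{(t)}$ and determines $\vwl_k^{(t)}$. For $s=0$ use $\sum_xg(c_{t-1}(x,\dots,x))$. This determines $\sum_x\psi$ for every $\psi(x)\in\TL_{k+1}^{(t-1)}$, and hence the class of the graph under $\equiv_k^t$. In both cases one more function application gives the required function. For color refinement, use $c_{i+1}(x):=g(c_i(x),\sum_yE(x,y)\cdot g(c_i(y)))$.
\end{proof}

The support criteria in Theorems~\ref{thm:norounds}--\ref{thm:graph} follow from Proposition~\ref{prop:criterion}, Lemmas~\ref{lem:decomp} and~\ref{lem:hom}, and Theorem~\ref{thm:gr}.

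Let $\varphi$ have summation depth at most $q$. Naming each bound index after its nesting level puts $\varphi$ in $\TL_{q+1}^{(q)}(\Omega)$. So $\supp(\varphi)\subseteq\cT_q^q$, and every $F\in\supp(\varphi)$ has $\td(F-R)\le q$. If $\varphi$ is bounded by $\equiv_k^\infty$, then also $\supp(\varphi)\subseteq\cT_k^\infty$. Lemma~\ref{lem:depth} gives $\supp(\varphi)\subseteq\cT_k^{r(k,q)}$, so $\varphi$ is bounded by $\equiv_k^{r(k,q)}$. If $\varphi$ is bounded by $\crf^{(\infty)}$, then its support consists of trees in $\cT_1^{2^q-1}$, and these have height at most $2^q-1$.

Lemma~\ref{lem:code} supplies the equivalent expressions, and Theorem~\ref{thm:gr} gives the reverse implications. This proves the four theorems.

For Proposition~\ref{prop:poly}, use Lemma~\ref{lem:hom} to write $\varphi$ as a finite sum $\sum_F\hom_{F,\kappa_F}$, with non-isomorphic patterns and non-zero symmetric polynomial kernels. By uniqueness, $\varphi(G,\vv;z)=\sum_Fz^{|F|}\hom_{F,\kappa_F}(G,\vv)$, so these patterns form the support. They lie in $\cT_k^t$ by Proposition~\ref{prop:criterion}. Now apply Lemma~\ref{lem:hom} again.\qed

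\subsection{Proof of Theorem~\ref{thm:relu}}
Write $P$ for $P_1$ and $|a|$ for $\relu(a)+\relu(-a)$. Define
\begin{align*}
\eta(x,x')&:=|P(x)-P(x')|+\textstyle\sum_y\relu\bigl(P(x)-P(y)\bigr)\cdot|E(x,y)-E(x',y)|,\\
\delta&:=\relu\Bigl(1-\textstyle\sum_x\sum_{x'}\one_{x\ne x'}\cdot\relu\bigl(1-\eta(x,x')\bigr)\Bigr),\\
\varphi&:=\delta\cdot\textstyle\sum_{x_1}\cdots\sum_{x_{k+2}}\prod_{i<j}E(x_i,x_j).
\end{align*}

\emph{The expression $\varphi$ is bounded by $\equiv_1^\infty$.} Suppose that $\delta(G)\ne0$. Then $\eta(u,u')>0$ for all distinct $u,u'$. We claim that the stable colors of color refinement on $G$ are pairwise distinct. If not, take $u\ne u'$ with equal stable colors and with the least possible label. Their labels agree, so some vertex with a smaller label is adjacent to exactly one of them. By minimality that vertex has a unique stable color, which contradicts stability.

It follows that every graph with the same $\gcr^{(\infty)}$ as $G$ is isomorphic to $G$, by matching equal colors. So two equivalent graphs are isomorphic or both have $\varphi=0$.

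\emph{No finite number of rounds suffices.} Let $C_0,C_1$ be the graphs constructed in Lemma~\ref{lem:cfi} for the unrooted pattern $K_{k+2}\notin\cT_k^\infty$. With constant labels, $C_0\equiv_k^\infty C_1$. A $(k+2)$-clique in $C_b$ is the image of a lift of the identity. So $C_0$ has such a clique and $C_1$ has none. Identify both vertex sets with $\{1,\dots,m\}$.

Given $t$, put $d:=2^t$. The graph $G_b$ has vertices $(u,i)$ with $1\le u\le m$ and \emph{level} $0\le i\le d$. It has the edges $(u,i)(u,i+1)$ and a copy of $C_b$ on level $d$. The label of $(u,i)$ is $i$ for $i\ge1$, and the label of $(u,0)$ is $-u$. Distinct labels differ by at least $1$. Two vertices $(u,i)$ and $(u',i)$ with $i\ge1$ are told apart by adjacency to $(u,i-1)$, whose label is smaller. So $\eta\ge1$ on all distinct pairs, and $\delta(G_b)=1$. Hence $\varphi(G_0)>0=\varphi(G_1)$.

Let $G_b^-$ be $G_b$ without level $0$. An expression on $G_b^-$ translates into one on $C_b$ with the same indices and depth: split each summation according to the level, after which every atom becomes a constant or an atom on $C_b$. The translation does not depend on $b$, so $G_0^-\equiv_k^tG_1^-$.

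Let $F\in\cT_k^t$ be connected. Its paths have fewer than $2^t$ vertices, so a homomorphism $F\to G_b$ that meets level $0$ avoids level $d$. These homomorphisms are the same for both values of $b$. The others are the homomorphisms to $G_b^-$. Thus $\hom_{F,\kappa}(G_0)=\hom_{F,\kappa}(G_1)$. Counts with monomial kernels factor over components, so $G_0\equiv_k^tG_1$ by Lemma~\ref{lem:hom}. This settles $s=0$.

For $s=1$ take $\varphi\cdot\one_{x=x}$. It is bounded by $\equiv_1^\infty$, since equivalent rooted graphs have equivalent underlying graphs. If it were bounded by $\equiv_k^t$, then Lemma~\ref{lem:code} and averaging over $x$ would bound $\varphi$ by $\equiv_k^{t+1}$.

Finally, if $\Lambda=\mathbb Z$, then $\relu$ is only evaluated at integers. By the classical interpolation theorem for entire functions, some real analytic function agrees with $\relu$ on $\mathbb Z$.\qed

\subsection{Normalized Aggregation}\label{app:norm}
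Normalization uses partial functions such as $1/a$ and $1/\sqrt a$. Let $\varphi$ have no (dis)equality predicates. Let its functions be analytic on open domains and definable in a common o-minimal expansion of the real field. Add to $G$ an isolated vertex $*$ with a fixed label from $\Lambda$. Let $\varphi(G,\vv;z,w)$ be the value of $\varphi$ when every summation gives weight $z$ to the vertices of $G$ and weight $w$ to $*$.

Call $\varphi$ \emph{regular} if all its subexpressions are defined for all graphs, all valuations, and all $z,w\ge0$ that are not both zero. Mean aggregation over all vertices, softmax attention over all vertices or over closed neighborhoods, and the factor $1/\sqrt{1+\deg(x)}$ all preserve regularity, because their denominators stay positive.

Fix an integer $w\ge1$ and write out the terms for $*$, in which all atoms involving $*$ are constants. Every remaining summation carries a factor $z$. So the argument for the coefficients in Section~\ref{app:series} applies at $z=0$ and defines a support. Let $\supp^*(\varphi)$ be the union of these supports over all integers $w\ge1$.

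\begin{proposition}
Theorems~\ref{thm:norounds}--\ref{thm:graph} hold for regular expressions, with $\supp^*$ in place of $\supp$.
\end{proposition}
\begin{proof}
Only Proposition~\ref{prop:criterion} has to be adapted. Let $\Delta(z,w)$ be the difference of the values on two inputs related by $\equiv_\cF$. At positive integers $(z,w)$, these are the values on the $z$-fold blow-ups with $w$ isolated vertices added. Adding isolated vertices preserves $\equiv_\cF$, because $\cF$ is closed under deleting isolated non-root vertices.

Suppose that $\varphi$ is bounded by $\equiv_\cF$, and fix an integer $w\ge1$. The function $\Delta(\cdot,w)$ is definable and analytic on an open interval containing $[0,\infty)$, and it vanishes at the positive integers. So it vanishes identically. All Taylor coefficients are thus bounded by $\equiv_\cF$, and we conclude as before that $\supp^*(\varphi)\subseteq\cF$.

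Conversely, suppose that $\supp^*(\varphi)\subseteq\cF$. Analyticity in $z$ gives $\Delta(1,w)=0$ for all integers $w\ge1$. Lemma~\ref{lem:zeros}, applied in $w$, gives $\Delta(1,0)=0$. So $\varphi$ agrees on the two inputs.
\end{proof}

\section{Details of Section~\ref{sec:cons}}\label{app:cons}

\subsection{Proof of Corollary~\ref{cor:arch}}
Both polynomials and ReLU MLPs can interpolate arbitrary finite data. So the networks of an architecture separate the same pairs as its polynomial instances. These instances are tame, and Theorems~\ref{thm:norounds}, \ref{thm:rounds} and~\ref{thm:graph} apply to each of them.\qed

\subsection{Proof of Theorem~\ref{thm:ign}}
By interpolation, we may take the pointwise maps to be polynomials.

\emph{Upper bound.} By \citet{maron}, an output channel of an equivariant affine layer at $\vx=(x_0,\dots,x_k)$ is a linear combination of terms $e(\vx)$ and $\sum_{\vy}e(\vx,\vy)\,\xi(\vy)$. Here $\vy=(y_0,\dots,y_k)$, the tensor $\xi$ is an input channel, and $e$ is a product of (dis)equality predicates. Replace disequalities by equalities and multiply out.

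Each resulting term has a tree with one node for every occurrence of a tuple of $k+1$ indices, and this tuple is the bag of the node. The root tuple is $(x,\dots,x)$ and the height is at most $L$. Edge atoms lie within bags. Equality atoms join indices in the same bag or in adjacent bags. After identifying equal indices, we therefore have a decomposition of the pattern of the term, with height at most $L$ and bags of size at most $k+1$.

Eliminate as in Lemma~\ref{lem:decomp}. Consider a chain $D_1\supset D_2\supset\cdots$ with removed vertices $u_1,u_2,\dots$. Their top nodes descend weakly along one branch, so there are at most $L$ different ones. The first accounts for at most $k+1$ of the $u_i$. For a later top node $p$, let $i$ be least with $\tp(u_i)=p$. Then $u_{i-1}\in N(D_i)\subseteq\beta(p)$, so $p$ accounts for at most $k$ of the removed vertices. The chain thus has length at most $kL+1$. Hence all patterns lie in $\cT_k^{kL+1}$, and Lemma~\ref{lem:hom} gives the bound.

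\emph{Lower bound.} Let $Q_0$ be a single marked vertex. Obtain $Q_i$ from $k+1$ disjoint copies of $Q_{i-1}$ by joining their marked vertices into a clique and keeping one mark. Any $j\ge2$ of the copies induce a connected graph, and deleting a vertex from it leaves $j-1$ copies intact. So $\td(Q_i)\ge\td(Q_{i-1})+k$, and $\td(Q_L)\ge kL+1$.

Let $m_i(x)$ count the homomorphisms from $Q_i$ that send the mark to $x$, and let $\mathsf{cl}(\vx):=\prod_{a<b}E(x_a,x_b)$. Then $m_0=1$ and
\[
m_{i+1}(x_0)=\sum_{x_1}\cdots\sum_{x_k}\xi_i(\vx),\qquad\text{where }\xi_i(\vx):=\mathsf{cl}(\vx)\prod_{a=0}^km_i(x_a).
\]
The channel $\xi_0=\mathsf{cl}$ is a pointwise polynomial in the input. From $\mathsf{cl}$ and $\xi_i$, one equivariant linear layer computes $\mathsf{cl}(\vx)$ and $m_{i+1}(x_0),\dots,m_{i+1}(x_k)$. A pointwise product then gives $\xi_{i+1}$. After $L-1$ layers we have $\xi_{L-1}$, and the last layer sums it over all tuples.

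Every vertex thus receives the number of homomorphisms from $Q_L$. The support of this embedding is the single pattern formed by $Q_L$ and an isolated root. Since $\td(Q_L)>kL$, it lies in no class $\cT_{k'}^{kL}$. Theorem~\ref{thm:rounds} completes the proof.\qed

\end{document}
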